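# How Long Must a Chain Be for Initial Sequence Estimators to Be Conservative?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial sequence estimators are trusted in Markov chain Monte Carlo (MCMC) because they are asymptotically conservative. We determine how long the run must be for this guarantee to take effect. For Gaussian output of dimension $d$ from a positive reversible chain with relaxation time $\tau$, the multivariate initial sequence estimator of Dai and Jones is uniformly conservative if and only if $n\gg d^2\tau+d\tau^2\log\tau$. In the critical window we find the exact worst-case fraction of the variance that it reports. The loss occurs even when the slow mode is a visible coordinate that the univariate estimator does not underestimate. One independent white noise coordinate is enough to give a chain that changed mode only once an estimated effective sample size of order $\sqrt{n\log n}$. The covariance-correlation estimator of Banerjee and Vats avoids this failure, but its ellipsoids have worst-case coverage zero at every run length.

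## 1 Introduction

Standard errors in MCMC are only useful if they are not too small. Let $\{X_t\}$ be a stationary $\pi$-reversible Markov chain, let $Y_t=g(X_t)\in\mathbb R^d$, and estimate $\theta=\mathbf E_\pi g$ by the sample mean $\bar Y_n$. The covariance matrix in the central limit theorem for $\bar Y_n$ is
$$\Sigma=\sum_{j=-\infty}^{\infty}\zeta_j,\qquad \zeta_j=\operatorname{Cov}(Y_0,Y_j).$$

The initial sequence estimator (ISE) of Geyer (1992) adds pairs of sample auto-covariances for as long as they are positive. Kosorok (2000) gave a multivariate version. Dai and Jones (2017) observed that it stops too early, and proposed to continue for as long as the determinant increases. We call their estimator the mISE. Banerjee and Vats (2024) proposed a faster covariance-correlation ISE (CC-ISE). The ISE, mISE and CC-ISE all satisfy $\liminf_n\det\hat\Sigma\ge\det\Sigma$ almost surely, under the conditions of those papers.

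These guarantees concern one fixed chain, as does the consistency theory for the shape-constrained estimators of Berg and Song (2023). They do not explain two findings in the simulations of Banerjee and Vats: the mISE underestimates more than an estimator built from univariate ISEs, and its truncation time appears to grow polynomially in $n$. Pengel, Yang and Zhou (2024) give dimension-dependent sufficient run lengths for batch-means. We know of no such result, necessary or sufficient, for initial sequence estimators.

We therefore ask how many iterations the mISE needs, given the dimension and the relaxation time, before it is conservative. The answer is governed by
$$\kappa_n=\frac{d^2\tau}{n}+2\tau\sqrt{\frac{d\log\tau}{n}}.\tag{1}$$
In the worst case, the mISE reports the fraction $1/(1+\kappa_n)$ of the true variance, up to a vanishing error.

The reason is that each increment of the log-determinant has three parts. A slow mode contributes a gain of order $1/\tau$. Concavity of the log-determinant contributes a drift of $-2d^2/n$. Fast coordinates contribute noise with standard deviation $\sqrt{8d/n}$, and this noise has about $\tau$ chances to stop the sum.

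Each ingredient has a precedent. Automatic windows are known to miss slow modes of small amplitude (Li, Madras and Sokal, 1995; Schaefer, Sommer and Virotta, 2011), and one of our extremal examples is of that type. The drift is a time series analogue of the bias of a sample log-determinant (Cai, Liang and Zhou, 2015). Extremes of sample auto-covariances were studied by Xiao and Wu (2014) and Koike (2019). Our contribution is the exact effect of these terms on the stopping rule, with a matching guarantee over a nonparametric class.

Section 2 defines the estimators, Section 3 states the main results, and Section 4 gives examples. Section 5 treats the CC-ISE. Proofs are in the Appendix.

## 2 Initial Sequence Estimators

### 2.1 Definitions

For $j\ge0$ let $\hat\zeta_j=\hat\zeta_{-j}^\top=n^{-1}\sum_{t=1}^{n-j}(Y_t-\bar Y_n)(Y_{t+j}-\bar Y_n)^\top$, and set
$$\hat\Sigma_m=\sum_{|j|\le 2m+1}\hat\zeta_j,\qquad \Sigma_m=\sum_{|j|\le 2m+1}\zeta_j .$$
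Let $s_n$ be the first $m$ for which $\hat\Sigma_m$ is positive-definite. The truncation time $t_n$ is the largest $m\le n/2-1$ such that $\det\hat\Sigma_i>\det\hat\Sigma_{i-1}$ for all $s_n<i\le m$. The mISE is $\hat\Sigma_{\rm ISE}=\hat\Sigma_{t_n}$, which we set to zero if $s_n$ does not exist. When $d=1$ and $s_n=0$, it is Geyer's estimator. Invertible affine transformations of the output leave $s_n$ and $t_n$ unchanged.

### 2.2 A Class of Outputs

Write $\preceq$ for the positive semi-definite order. Let $\mathcal G(d,\tau)$ be the class of stationary Gaussian sequences in $\mathbb R^d$ with symmetric auto-covariance matrices satisfying
$$\zeta_0\succ0,\qquad 0\preceq\zeta_{j+1}\preceq e^{-1/\tau}\zeta_j\quad(j\ge0).\tag{2}$$
By the spectral theorem, (2) holds for any nondegenerate square-integrable function of a reversible chain whose spectrum on mean-zero functions lies in $[0,e^{-1/\tau}]$. The class contains the vector autoregressive benchmarks of Dai and Jones and of Banerjee and Vats.

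## 3 Run Length Required by the mISE

Throughout, $d$, $\tau$ and the law of the output may depend on $n$.

### 3.1 The Worst Case

**Theorem 1.** *Suppose that $\tau\to\infty$, $d=o(n)$ and $\kappa_n\to\kappa\in[0,\infty]$. For every $\epsilon>0$:*

*(a) if $\kappa<\infty$, then*
$$\inf_{\mathcal G(d,\tau)}\Pr\left\{\Big(\frac1{1+\kappa}-\epsilon\Big)\Sigma\preceq\hat\Sigma_{\rm ISE}\preceq(1+\epsilon)\Sigma\right\}\to1;$$

*(b) with the convention $1/\infty=0$,*
$$\sup_{\mathcal G(d,\tau)}\Pr\left\{(\hat\Sigma_{\rm ISE})_{11}\le\Big(\frac1{1+\kappa}+\epsilon\Big)\Sigma_{11}\right\}\to1.$$

*Proof.* See Appendices A.3 and A.6. ∎

Call the mISE *uniformly conservative* if $\inf_{\mathcal G(d,\tau)}\Pr\{\hat\Sigma_{\rm ISE}\succeq(1-\epsilon)\Sigma\}\to1$ for every $\epsilon>0$. Applying Theorem 1 along subsequences gives the threshold.

**Corollary 1.** *Suppose that $\tau\to\infty$ and $d=o(n)$. The mISE is uniformly conservative if and only if*
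$$\frac{n}{d^2\tau+d\tau^2\log\tau}\to\infty .$$
*In that case $\Sigma^{-1/2}\hat\Sigma_{\rm ISE}\Sigma^{-1/2}-I$ tends to zero in operator norm, in probability and uniformly over the class.*

**Remark 1.** The case $d=1$ shows that the sharp worst-case run length for Geyer's estimator is $\tau^2\log\tau$.

**Remark 2.** The loss is caused by the stopping rule. By Lemma 1 below, the sum $\hat\Sigma_m$ at the deterministic index $m=\lceil\tau\log n\rceil$ has relative error $O_P(\sqrt{d\tau\log n/n})$ when $\kappa<\infty$, and this tends to zero.

### 3.2 One Slow Coordinate Among Fast Ones

In one dimension, the worst case hides a slow mode under noise. In higher dimensions the slow mode need not be hidden. It also need not be Gaussian or stationary.

**Assumption 1.** The scalar series $x_1,\dots,x_n$ has sample auto-covariances $\hat\gamma_j$. There are a scale $\tau\to\infty$ and a continuous non-increasing function $c:[0,\infty)\to(0,1]$ such that, for every $M$,
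$$\max_{0\le j\le M\tau}\left|\hat\gamma_j/\hat\gamma_0-c(j/\tau)\right|\to0\quad\text{in probability}.$$

**Assumption 2.** The process $W_t\in\mathbb R^k$ is independent of $x$. Its coordinates are independent stationary Gaussian AR(1) processes with a fixed coefficient $\rho\in[0,1)$. If $\rho>0$, then $\log k=o(\tau)$.

Write $\tau_0=(1+\rho)/(1-\rho)$ for the integrated auto-correlation time of the fast coordinates.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\frac{k^2\tau}{n}+2\tau\sqrt{\frac{k\log\tau}{\tau_0\,n}}\to\beta\in(0,\infty).$$
*Let $u_*$ be the unique positive solution of $c(u)=\beta\int_0^uc$. The mISE computed from $Y_t=(x_t,W_t)$ satisfies, in probability,*
$$\frac{2t_n}{\tau}\to u_*,\qquad \frac{(\hat\Sigma_{\rm ISE})_{11}}{2\tau\hat\gamma_0}\to\int_0^{u_*}c(u)\,du .$$

*Proof.* See Appendix A.4. ∎

**Remark 3.** Under Assumption 1, Geyer's rule applied to $x$ alone passes every fixed multiple of $\tau$ with probability tending to one. All the terms it adds later are positive. If $c$ is integrable, it therefore reports at least $(1-o_P(1))\,2\tau\hat\gamma_0\int_0^\infty c$. The shortfall in Theorem 2 comes entirely from monitoring additional coordinates that mix well.

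## 4 Examples

### 4.1 Reversible Chains and Vector Autoregressions

**Proposition 1.** *Let $x_t=h(X_t)$ have mean zero, variance one, bounded fourth moment and auto-covariances $\gamma_j$. Suppose that the chain is stationary and its Markov operator has norm at most $e^{-1/\tau}$ on mean-zero functions, where $\tau\ge1$. If $\tau^2=o(n)$, then $\max_{j\le M\tau}|\hat\gamma_j-\gamma_j|\to0$ in probability for every $M$.*

*Proof.* See Appendix A.5. ∎

Suppose that $h$ is an eigenfunction with eigenvalue $e^{-1/\tau}$, as for an AR(1) process or a symmetric two-state chain. Then $c(u)=e^{-u}$ and $\Sigma_{11}\sim2\tau$, so Theorem 2 gives
$$\frac{2t_n}{\tau}\to\log\Big(1+\frac1\beta\Big),\qquad \frac{(\hat\Sigma_{\rm ISE})_{11}}{\Sigma_{11}}\to\frac1{1+\beta}.\tag{3}$$
For fixed $k$, the proof also gives $\det\hat\Sigma_{\rm ISE}/\det\Sigma\to1/(1+\beta)$.

For example, take a bivariate autoregression with one slow coordinate and one white noise coordinate, and let $n\sim4\tau^2\log\tau$. The effective sample size of the slow coordinate tends to infinity. Yet the mISE reports half of its variance, and a nominal 95% interval has limiting coverage of about 83%.

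### 4.2 A Chain That Rarely Changes Mode

**Corollary 2.** *Let Assumption 2 hold with fixed $k\ge1$, and suppose that $\min_{0\le j\le\sqrt n}\hat\gamma_j/\hat\gamma_0\to1$ in probability. Then, in probability,*
$$t_n\sim\sqrt{\frac{\tau_0\,n}{8k\log n}},\qquad \frac{n\hat\gamma_0}{(\hat\Sigma_{\rm ISE})_{11}}\sim\sqrt{\frac{k\,n\log n}{2\tau_0}} .$$

*Proof.* Apply Theorem 2 with $\tau=\sqrt{\tau_0n/(2k\log n)}$ and $c\equiv1$. Then $\beta=u_*=1$. ∎

The second quantity is the effective sample size reported for $x$. Suppose that $x$ is a mode indicator that switches $N=o(\sqrt n)$ times and spends a non-vanishing fraction of the run in each of two modes. Then $\hat\gamma_0-\hat\gamma_j=O(jN/n)$, so the corollary applies. The reported effective sample size diverges even when $N=1$.

**Remark 4.** Polynomial growth of $t_n$ can thus occur while the run is below the threshold. It cannot persist for a fixed process satisfying (2), since Lemma 4 with $\tau=\log n$ gives $t_n=O_P(\log^2n)$.

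## 5 Covariance-Correlation ISE

Let $\hat\Sigma_{\rm BM}$ be the batch-means estimator with $a$ batches of size $b$, which is $b$ times the sample covariance matrix of the batch means. The CC-ISE $\hat\Sigma_{\rm cc}$ has the correlation matrix of $\hat\Sigma_{\rm BM}$ and the univariate ISEs on its diagonal. By Remark 3, it avoids the failure in Theorem 2. However, it is not affine equivariant, and no run length depending only on $d$ and $\tau$ makes its ellipsoids valid.

**Proposition 2.** *Fix $n=ab$ with $a\ge4$ and $b\ge2$, and fix $z>0$. Let*
$$Y_t=(W_{t1},\ W_{t2},\ W_{t1}+W_{t2}+\delta W_{t3}),$$
*where the $W_{ti}$ are independent standard normal variables. As $\delta\downarrow0$,*
$$\Pr\left\{\text{all three marginal ISEs are positive and } n\bar Y_n^\top\hat\Sigma_{\rm cc}^{-1}\bar Y_n\le z\right\}\to0 .$$

*Proof.* See Appendix A.7. ∎

In the same example, the coverage of the mISE and batch-means ellipsoids does not depend on $\delta$.

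## 6 Discussion

The two multivariate estimators fail in different situations. The mISE is unreliable when coordinates mix at very different speeds, and the CC-ISE is unreliable when they are nearly collinear. Comparing the diagonal of the mISE with the univariate ISEs is a cheap check for the failure in Theorem 2.

Our results have three limitations. Sufficiency in Corollary 1 is proved only for Gaussian output satisfying (2), although necessity extends to every larger class. Theorem 2 allows a general slow coordinate but requires independent Gaussian fast coordinates. Finally, the second term of (1) comes from a Gaussian maximum, so the limits may be approached slowly. We have not studied their finite-sample accuracy by simulation.

## Appendix A Theoretical Results

### A.1 Preliminaries

We take all Gaussian processes to have mean zero. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and "whp" for "with probability tending to one". Constants $C$ may depend on fixed parameters. Limits are taken along an arbitrary sequence of laws in the class, which gives uniformity.

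From (2) and $1/(1-e^{-y})\le1+1/y$,
$$|j|\zeta_j\preceq\Sigma,\qquad\sum_j|j|\zeta_j\preceq(1+\tau)\Sigma,\qquad0\preceq\Sigma-\Sigma_m\preceq e^{-(2m+1)/\tau}\Sigma.\tag{4}$$
Let $Y$ be the $n\times d$ data matrix and $\nu=\|\Sigma\|$. Since $\sum_j\zeta_j\cos(j\omega)\preceq\Sigma$, the covariance matrix of $\operatorname{vec}Y$ has norm at most $\nu$.

We use three known facts. Here $Z$ is a standard Gaussian vector and $B,B_i$ are symmetric matrices.

* **(F1)** $\Pr\{|Z^\top BZ-\operatorname{tr}B|>2\|B\|_F\sqrt y+2\|B\|y\}\le2e^{-y}$, and $\operatorname{Var}(Z^\top BZ)=2\|B\|_F^2$.
* **(F2)** The Gaussian Poincaré inequality gives $\operatorname{Var}f(Y)\le\nu\,\mathbf E\|\nabla f(Y)\|_F^2$. For (F1) and (F2), see Boucheron, Lugosi and Massart (2013, Chapters 2 and 3).
* **(F3)** Suppose that $F_i=Z^\top B_iZ-\operatorname{tr}B_i$, $i\le N$, have unit variance and $\max_i\|B_i\|\log^3N\to0$. Then the Kolmogorov distance between $\max_iF_i$ and the maximum of a centered Gaussian vector with the same covariance tends to zero (Koike, 2019, Theorem 3.1 and Remark 3.3).

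A *window* is an even, finitely supported function $L:\mathbb Z\to[0,1]$. Put $|L|=\sum_jL(j)$, and also write $L$ for the $n\times n$ matrix with entries $L(p-q)$. With $H=I-n^{-1}\mathbf 1\mathbf 1^\top$, define
$$A_L=HLH/n,\qquad E_L=Y^\top A_LY-\sum_jL(j)\zeta_j .$$
Then $\|A_L\|\le|L|/n$ and $\|A_L\|_F^2\le|L|/n$. The matrix $\Theta_L=HLH-L$ has entries bounded by $2|L|/n$, so $\|\Theta_L\|_F\le2|L|$.

Let $K_m$ be the indicator of $\{|j|\le2m+1\}$ and $J_m=K_m-K_{m-1}$. Thus $\hat\Sigma_m=\Sigma_m+E_{K_m}$.

**Lemma 1.** *For output in $\mathcal G(d,\tau)$, we have $\pm\mathbf EE_L\preceq3|L|\Sigma/n$. Suppose also that $(L*\zeta)(h)\preceq3I$ for all $h$. Then, for $y\ge0$ and $\eta=(d+y)\nu|L|/n$,*
$$\Pr\{\|E_L\|>C(\sqrt\eta+\eta)\}\le2e^{-y}.$$

*Proof.* We have
$$\mathbf EE_L=\frac1n\sum_{p,q}(\Theta_L)_{pq}\zeta_{p-q}-\frac1n\sum_jL(j)\min(|j|,n)\zeta_j,$$
so the first claim follows from (4).

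For a unit vector $v$, let $\gamma_j=v^\top\zeta_jv\ge0$, and let $T$ be the covariance matrix of $Yv$. Then
$$\operatorname{tr}(LTLT)\le n\sum_h(L*\gamma)(h)^2\le3n|L|\nu .$$
Hence $B=T^{1/2}A_LT^{1/2}$ satisfies $\|B\|\le\nu|L|/n$ and $\|B\|_F\le\sqrt{3\nu|L|/n}+2\nu|L|/n$. Apply (F1), with $y+d\log9$ in place of $y$, to each point of a $1/4$-net of the unit sphere of size at most $9^d$. ∎

The hypothesis of Lemma 1 holds for every window when $\Sigma=I$. By monotonicity of $\zeta_j$, it also holds for $L\le K_m$ whenever $\Sigma_m\preceq3I$.

**Lemma 2.** *Let $L,L'$ be windows supported in $[-h,h]$, where $h\ge1$. Set $w_1(a,b)=\operatorname{tr}(\zeta_a\zeta_b)$, $w_2(a,b)=\operatorname{tr}\zeta_a\operatorname{tr}\zeta_b$, and*
$$\Psi(w)=\frac1n\sum_{a,b}w(a,b)\,(L*L')(a+b),\qquad\vartheta=\frac{(h+\tau)\min(|L|,|L'|)}{n^2}.$$
*Then*
$$\operatorname{Cov}(\operatorname{tr}E_L,\operatorname{tr}E_{L'})=2\Psi(w_1)+O(\vartheta\operatorname{tr}\Sigma^2),\tag{5}$$
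$$\mathbf E\operatorname{tr}(E_LE_{L'})=\Psi(w_1+w_2)+O(\vartheta(\operatorname{tr}\Sigma)^2).\tag{6}$$
*If both windows satisfy the hypothesis of Lemma 1 and $d\nu(|L|+|L'|)\le n$, then*
$$\operatorname{Var}\operatorname{tr}(E_LE_{L'})\le C\nu^3d^2|L||L'|/n^2.\tag{7}$$

*Proof.* Put $\tilde\Psi(w)=\sum_{p,q,s,t}(A_L)_{pq}(A_{L'})_{st}\,w(q-s,t-p)$. By Wick's formula, the left side of (5) equals $2\tilde\Psi(w_1)$. The left side of (6) equals $\tilde\Psi(w_1+w_2)+\operatorname{tr}(\mathbf EE_L\,\mathbf EE_{L'})$. By Lemma 1, the last trace is at most $9|L||L'|\operatorname{tr}\Sigma^2/n^2$ in absolute value.

Both weights are nonnegative, with totals $\operatorname{tr}\Sigma^2$ and $(\operatorname{tr}\Sigma)^2$. By the entrywise bounds on $\Theta_L$ and $\Theta_{L'}$, removing the centering changes $\tilde\Psi(w)$ by at most $8n^{-2}|L||L'|\sum w$.

After this removal, fix $a=q-s$, $b=t-p$, $p-q$ and $s-t$, with the last two in $[-h,h]$ and the four summing to zero. The number of corresponding quadruples lies between $n-2h-|a|$ and $n$. Also $L*L'\le\min(|L|,|L'|)$, and $\sum|a|w(a,b)\le(1+\tau)\sum w$ by (4). This proves (5) and (6).

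The gradient of $\operatorname{tr}(E_LE_{L'})$ is $2A_LYE_{L'}+2A_{L'}YE_L$. Gaussianity gives $\mathbf E\|A_LY\|_F^4\le3(d\nu|L|/n)^2$, and Lemma 1 gives $\mathbf E\|E_L\|^4\le C(d\nu|L|/n)^2$. Now (7) follows from (F2) and the Cauchy–Schwarz inequality. ∎

### A.2 Increments of the Log-Determinant

In this subsection and the next, $\tau\to\infty$ and $\kappa_n=O(1)$. Thus
$$d^2\tau=O(n),\qquad d\tau^2\log\tau=O(n),\qquad d\tau=O(n^{2/3}).\tag{8}$$

Let $\Delta_m=\log\det\hat\Sigma_m-\log\det\hat\Sigma_{m-1}$. This is invariant under linear changes of coordinates, so for each $m\ge1$ we choose coordinates in which $\Sigma_{m-1}=I$. In these coordinates put
$$P=\Sigma_m-I,\quad G_m=\operatorname{tr}P,\quad r=\operatorname{tr}(\Sigma-I),\quad\omega_m=G_m+1/\tau .$$
By (2),
$$0\preceq P\preceq\frac4{4m-1}I,\qquad\Sigma-I\preceq(1+\tau/2)P.\tag{9}$$
Consequently,
$$\nu m\le C(m+\tau),\qquad\nu\le1+r\le C\tau\omega_m.\tag{10}$$
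Finally, put
$$E=E_{K_{m-1}},\quad D=E_{J_m},\quad\xi_m=\operatorname{tr}D-\mathbf E\operatorname{tr}D,\quad Q_m=\operatorname{tr}\{(E+D/2)D\}.$$

**Lemma 3.** *Fix $M$. Uniformly in $1\le m\le M\tau$,*
$$\Delta_m=\log\det(I+P)+\xi_m-\mathbf EQ_m+o_P(\omega_m),\tag{11}$$
$$|\xi_m|\le\sqrt{2\operatorname{Var}(\xi_m)\log\tau}+o_P(\omega_m),\tag{12}$$
$$\Delta_m\ge\log\det(I+P)-2\kappa_n/\tau-o_P(\omega_m).\tag{13}$$
*Here uniformity means that the maximum over $m$ of the absolute error divided by $\omega_m$ tends to zero in probability.*

*Proof.* Let $d'=d+2\log\tau$. By Lemma 1, (10) and a union bound, whp for all $m\le M\tau$,
$$\|E\|+\|D\|\le\varepsilon:=C\sqrt{d'\tau/n}\to0,\qquad\|D\|\le C\sqrt{d'\nu/n}.$$

*Expansion.* We have
$$\Delta_m=\log\det\{I+P^{1/2}(I+E+D)^{-1}P^{1/2}\}+\int_0^1\operatorname{tr}\{(I+E+uD)^{-1}D\}\,du .$$
The first term is $\log\det(I+P)+O(\varepsilon G_m)$. Since $(I+X)^{-1}=I-X+X^2(I+X)^{-1}$, the second is $\operatorname{tr}D-Q_m+O(d\varepsilon^2\|D\|)$. This remainder is at most
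$$C\,\frac\nu\tau\cdot\frac{d\,d'^{3/2}\tau^2}{n^{3/2}}\le C\,\frac\nu\tau\left\{\frac{d^2\tau}n\sqrt{\frac{d\tau^2}n}+\frac{d\tau^2\log\tau}n\sqrt{\frac{\log\tau}n}\right\},$$
which is $o(\omega_m)$ by (8) and (10). Also $|\mathbf E\operatorname{tr}D|\le12d\nu/n=o(\omega_m)$.

The matrix $E+D/2$ corresponds to the window $\bar K=(K_{m-1}+K_m)/2$. By (7) and (10), $\operatorname{Var}Q_m\le C\nu^2d^2\tau/n^2$. For fixed $\delta>0$, Chebyshev's inequality gives
$$\sum_{m\le M\tau}\Pr\{|Q_m-\mathbf EQ_m|>\delta\omega_m\}\le\frac{Cd^2\tau^4}{\delta^2n^2}=O(\log^{-2}\tau).$$
This proves (11).

*Drift.* Since $(K_m*K_m)(h)=(4m+3-|h|)_+$, the function
$$\bar K*J_m=\tfrac12(K_m*K_m-K_{m-1}*K_{m-1})\tag{14}$$
takes values in $[0,2]$ and equals $2$ for $|h|\le4m-1$. Moreover, $\operatorname{tr}\Sigma=d+r\le d\nu$ and $\nu\le C\tau$, so
$$(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2\le d^2+Cd\tau(1+r).$$
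As $d\tau/n=o(1/\tau)$, equation (6) yields
$$\mathbf EQ_m\le2d^2/n+o(\omega_m).\tag{15}$$

*Noise.* For $L=L'=J_m$, we have $n\Psi(w_1)=\sum_h\|(J_m*\zeta)(h)\|_F^2$. Split the sequence $\zeta$ into its parts on $|j|<2m$ and on $|j|\ge2m$. For the first part, this sum is at most $4\operatorname{tr}\Sigma_{m-1}^2=4d$, because $J_m*J_m\le4$. For the second, Young's inequality bounds it by
$$16\sum_{|j|\ge2m}\operatorname{tr}\zeta_j^2\le16\,G_mr\le C\tau G_m^2 .$$
The triangle inequality and (5) give
$$\sqrt{\operatorname{Var}\xi_m}\le\sqrt{8d/n}+CG_m\sqrt{\tau/n}+C\nu\sqrt{d\tau}/n .$$
Therefore
$$\sqrt{2\operatorname{Var}(\xi_m)\log\tau}\le4\sqrt{d\log\tau/n}+o(\omega_m)=O(\omega_m).\tag{16}$$
The variable $\xi_m$ is a centered Gaussian quadratic form with $\|B\|\le4\nu/n$. Applying (F1) with $y=\log\tau+\log\log\tau$ and a union bound proves (12). Combining (11), (12), (15) and (16) proves (13). ∎

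### A.3 Proof of Theorem 1(a)

We first exclude very late stopping.

**Lemma 4.** *Under (8), $s_n=0$ whp, $t_n=O_P(\tau\log n)$, and $\|\Sigma_{t_n}^{-1/2}\hat\Sigma_{t_n}\Sigma_{t_n}^{-1/2}-I\|\to0$ in probability.*

*Proof.* Let $\ell=\lceil\tau\log n\rceil$ and fix an integer $q$. Lemma 1 with $y=2\log n$, together with (8) and (10), shows that
$$\max_{m\le(q+1)\ell}\|\Sigma_m^{-1/2}\hat\Sigma_m\Sigma_m^{-1/2}-I\|\to0$$
in probability. In particular, $s_n=0$ whp. It remains to show that $\limsup_n\Pr\{t_n\ge(q+1)\ell\}\le2^{-q}$.

Use coordinates in which $\Sigma=I$. Let $u=d\ell/n\to0$, and let $E_j=E_{K_{j\ell}}$ for $1\le j\le q+1$. By (4), $\|\Sigma_{j\ell}-I\|\le n^{-2}$. Hence
$$\log\det\hat\Sigma_{j\ell}=\operatorname{tr}E_j-(\tfrac12+o_P(1))\operatorname{tr}E_j^2+O_P(d/n^2).$$
We have $(K_{i\ell}*K_{j\ell})(h)=4\ell\min(i,j)+O(1+|h|)$ and $\tau=o(\ell)$. Lemmas 1 and 2, with (4), then give
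$$\mathbf E\operatorname{tr}E_j=O(u),\qquad\operatorname{Cov}(\operatorname{tr}E_i,\operatorname{tr}E_j)=(8\min(i,j)+o(1))u,$$
$$\operatorname{tr}E_j^2=(4j+o(1))(d+1)u+O_P(u).$$

Any fixed linear combination of the $\operatorname{tr}E_j/\sqrt u$ is, up to a constant, a Gaussian quadratic form with $\|B\|=O(\ell/(n\sqrt u))\to0$. By diagonalization and Lyapunov's theorem, the variables $N_j=(\operatorname{tr}E_{j+1}-\operatorname{tr}E_j)/\sqrt{8u}$, $j\le q$, converge jointly to independent standard normals. Furthermore,
$$\log\det\hat\Sigma_{(j+1)\ell}-\log\det\hat\Sigma_{j\ell}=\sqrt{8u}\,(N_j+o_P(1))-(2+o_P(1))(d+1)u .$$
If $s_n=0$ and $t_n\ge(q+1)\ell$, all $q$ of these differences are positive. The probability of this is at most $2^{-q}+o(1)$. ∎

*Proof of Theorem 1(a).* By Lemma 4, we may replace $\hat\Sigma_{t_n}$ by $\Sigma_{t_n}$. The upper bound follows from $\Sigma_{t_n}\preceq\Sigma$.

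For the lower bound, choose $M$ with $e^{-M}<\epsilon/2$ and put $m=t_n+1$. If $m>M\tau$, then (4) gives $\Sigma_{t_n}\succeq(1-\epsilon/2)\Sigma$. Otherwise $\Delta_m\le0$, and (13) gives
$$\frac{G_m}{1+\|P\|}\le\log\det(I+P)\le\frac{2\kappa_n}\tau+o_P(G_m+1/\tau).$$
Using $\|P\|\le4/3$, we get $G_m=O_P(1/\tau)$. Using $\|P\|\le G_m$ next, we get $G_m\le(2\kappa+o_P(1))/\tau$. By (9), $\Sigma\preceq(1+\kappa+o_P(1))\Sigma_{t_n}$. ∎

### A.4 Proof of Theorem 2

Scale $W$ so that its auto-covariances are $\phi_jI$, where $\phi_j=\rho^{|j|}/\tau_0$. Its asymptotic covariance is then $I$. Let $\hat S_m=W^\top A_{K_m}W$, and let $\Delta_m^W$ be the increments of $\log\det\hat S_m$. For large $n$, $W$ belongs to $\mathcal G(k,\tau)$, and (8) holds with $d=k$.

**Lemma 5.** *Fix $M$ and $0<a<b$. Whp, $\tau\Delta_m^W\ge-C$ for all $1\le m\le M\tau$. Moreover, $\min_{a\tau\le m\le b\tau}\tau\Delta_m^W\to-2\beta$ in probability.*

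*Proof.* The first claim follows from (13) and $\log\det(I+P)\ge3G_m/7$.

For $a\tau\le m\le b\tau$, we have $G_m\le Ck\rho^{2m}=o(1/\tau)$. The change of coordinates in Lemma 3 is multiplication by a scalar $1+o(1)$. By (6) and (14), $\mathbf EQ_m=(2+o(1))(k^2+k)/n$. Thus (11) becomes
$$\Delta_m^W=\xi_m-2k^2/n+o_P(1/\tau).$$

By (5), uniformly for $m,m'$ in this range,
$$\operatorname{Cov}(\xi_m,\xi_{m'})=\frac{2k}n\Big\{\sum_h(\phi*\phi)(h)\,(J_m*J_{m'})(h)+o(1)\Big\}.$$
The function $J_m*J_m$ equals $4$ at $0$ and $2$ at $\pm1$, and vanishes elsewhere on $|h|<4m$. Also $(\phi*\phi)(0)+(\phi*\phi)(1)=1/\tau_0$. Hence $\operatorname{Var}\xi_m\sim8k/(\tau_0n)$.

The function $J_m*J_{m'}$ vanishes on $|h|<2|m-m'|-1$. On a grid of spacing $\lceil\log\tau\rceil$, the correlations between distinct $\xi_m$ therefore tend to zero uniformly. The grid has $\tau^{1-o(1)}$ points, and the standardized quadratic forms have $\|B\|=O(n^{-1/2})$.

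Apply (F3), and then Slepian's comparison with an equicorrelated Gaussian vector. The maximum of the standardized $-\xi_m$ over the grid is at least $(1-o_P(1))\sqrt{2\log\tau}$. Together with (12), this gives
$$\min_{a\tau\le m\le b\tau}\xi_m=-4\sqrt{k\log\tau/(\tau_0n)}+o_P(1/\tau),$$
which proves the second claim. ∎

*Proof of Theorem 2.* Rescale $x$ so that $\hat\gamma_0=1$. Fix $M>\max(1,u_*)$. All estimates below are uniform in $m\le M\tau$. Write
$$\hat\Sigma_m=\begin{pmatrix}\hat\sigma_m^2&z_m^\top\\z_m&\hat S_m\end{pmatrix},\qquad z_m=W^\top A_{K_m}x .$$

Given $x$, the vector $W^\top A_Lx$ has independent centered Gaussian coordinates with variance at most $\|A_Lx\|^2\le|L|^2/n$. Put $\alpha=\sqrt{(k+\log\tau)/n}$, which is $O(1/\tau)$. By (F1) and Lemma 1, whp,
$$\begin{gathered}\|z_m\|\le C(m+1)\alpha,\qquad\|z_m-z_{m-1}\|\le C\alpha,\\ \hat S_m\succeq I/(2\tau_0),\qquad\|\hat S_m-\hat S_{m-1}\|\le4\rho^{2m}+C\alpha.\end{gathered}\tag{17}$$
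Thus $\chi_m=z_m^\top\hat S_m^{-1}z_m$ satisfies $\chi_0=o_P(1)$ and, whp,
$$|\chi_m-\chi_{m-1}|\le C\alpha^2(m+m^2\rho^{2m}+m^2\alpha)=O(1/\tau).$$
By Assumption 1, the Schur complement $U_m=\hat\sigma_m^2-\chi_m$ satisfies
$$U_0=3+o_P(1),\qquad U_m-U_{m-1}=4c(2m/\tau)+o_P(1).\tag{18}$$
The same relations hold for $\hat\sigma_m^2$. So whp every $\hat\Sigma_m$ in this range is positive-definite, $s_n=0$, and
$$\Delta_m=\Delta_m^W+\log(U_m/U_{m-1}).$$

For $1\le m\le\tau$, (18) gives $U_m/U_{m-1}\ge1+c(2)/(2m)$ whp. By the first part of Lemma 5, for every sufficiently small fixed $a>0$, whp $\Delta_m>0$ for all $m\le a\tau$.

For $m\ge a\tau$, (18) gives
$$\tau\log(U_m/U_{m-1})=2\psi(2m/\tau)+o_P(1),\qquad\psi(u)=c(u)\Big/\int_0^uc .$$
The function $\psi$ is continuous and decreases strictly from $\infty$ to $0$, so $u_*=\psi^{-1}(\beta)$ is well defined.

Fix a small $\epsilon>0$. By the second part of Lemma 5, whp $\Delta_m>0$ whenever $2a\le2m/\tau\le u_*-\epsilon$. By the same result, whp $\Delta_m<0$ for some $m$ with $u_*+\epsilon\le2m/\tau\le u_*+2\epsilon$. Hence $2t_n/\tau\to u_*$, and summing (18) gives the limit of $\hat\sigma^2_{t_n}/(2\tau)$.

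Finally, $\det\hat\Sigma_{\rm ISE}=U_{t_n}\det\hat S_{t_n}$ and $U_{t_n}/\hat\sigma_{t_n}^2\to1$. For fixed $k$, Lemma 1 gives $\det\hat S_{t_n}\to1$. This proves the determinant statement in Section 4.1. ∎

### A.5 Proof of Proposition 1

For $t\ge j$, the Markov property gives
$$|\operatorname{Cov}(x_0x_j,x_tx_{t+j})|\le e^{-(t-j)/\tau}\,\mathbf Ex_0^4 .$$
For $0\le t<j$, the covariance is at most $\mathbf Ex_0^4$ in absolute value. So for $j\le M\tau$, the average $n^{-1}\sum_{t\le n-j}x_tx_{t+j}$ has mean $(1-j/n)\gamma_j$ and variance $O(\tau/n)$. Chebyshev's inequality and a union bound give uniform convergence, because $\tau^2/n\to0$. Centering changes each average by at most $2|\bar x|(n^{-1}\sum x_t^2)^{1/2}+\bar x^2=o_P(1)$. ∎

### A.6 Proof of Theorem 1(b)

The case $\kappa=0$ follows from part (a). By passing to subsequences, it suffices to treat the four cases below. In each, $W$ is standard Gaussian white noise and $x$ is an independent Gaussian AR(1) process of unit variance.

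*Case 1: $0<\kappa<\infty$ and $d\to\infty$.* Take $Y=(x,W)$ with $k=d-1$ and autoregressive coefficient $e^{-1/\tau}$. Then $\beta=\kappa$, and (3) applies.

*Case 2: $0<\kappa<\infty$ and $d$ is constant.* Keep the same $x$, take $k=d$, and fix $0<b<\kappa$. With $e_1$ the first coordinate vector, let
$$Y_t=W_t+\sqrt{b/(2\tau)}\,x_te_1 .$$
This process belongs to $\mathcal G(d,\tau)$, and $\Sigma_{11}\to1+b$. In the notation of A.4,
$$\hat\Sigma_m=\hat S_m+\sqrt{b/(2\tau)}\,(z_me_1^\top+e_1z_m^\top)+\frac b{2\tau}\hat\sigma_m^2e_1e_1^\top .$$
Since $\hat\gamma_0\to1$, the estimates (17) and (18) still hold. For small fixed $a$, uniformly in $1\le m\le2a\tau$, they and Lemma 1 give
$$\|\hat S_{m-1}-I\|=o_P(1),\qquad\|\hat\Sigma_{m-1}-I\|\le Ca+o_P(1),$$
$$\hat\Sigma_m-\hat\Sigma_{m-1}=\hat S_m-\hat S_{m-1}+\frac{2b}\tau e^{-2m/\tau}e_1e_1^\top+o_P(1/\tau).$$
Whp $\|\hat S_m-\hat S_{m-1}\|\le C/\tau$, and none of these constants depends on $a$. A first-order expansion of both log-determinants yields
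$$\tau\Delta_m\le\tau\Delta_m^W+2b+Ca+o_P(1).$$
By Lemma 5, the minimum of the right side over $a\tau\le m\le2a\tau$ tends to $2(b-\kappa)+Ca$, which is negative for small $a$. So whp $t_n<2a\tau$ and $(\hat\Sigma_{\rm ISE})_{11}\le1+Ca+o_P(1)$. Choose $b$ close to $\kappa$, and then $a$ small.

*Case 3: $\kappa=\infty$ and $d^2/n\to0$.* For any fixed $K>0$, choose $\tau'\in(1,\tau)$ for which (1) equals $K$. Then $\tau'\to\infty$ and $\mathcal G(d,\tau')\subset\mathcal G(d,\tau)$. Apply Cases 1 and 2 with $K$ large.

*Case 4: $\kappa=\infty$ and $d^2/n\ge\delta>0$.* Fix $m$ with $2m\delta>\log(4m+3)$. Take $Y=(x,W)$ with autoregressive coefficient $e^{-1/\tau'}$, where $\tau'$ is a large constant.

For $0\le i\le m$, use coordinates in which $\Sigma_i=I$, so that $\nu=O(1)$. Here $w_2(0,0)\sim d^2$, and all the other weights in Lemma 2 sum to $O(d)$. Since $d=o(n)$, Lemmas 1 and 2 give
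$$\|E_{K_i}\|=o_P(1),\qquad\operatorname{tr}E_{K_i}=o_P(1),\qquad\operatorname{tr}E_{K_i}^2=(4i+3+o_P(1))\,d^2/n .$$
Thus $s_n=0$ whp, and
$$\log\det\hat\Sigma_m-\log\det\hat\Sigma_0\le\log(4m+3)-(2m+o_P(1))\,d^2/n,$$
which is negative whp. So whp $t_n<m$ and $(\hat\Sigma_{\rm ISE})_{11}\le4m+4$. Since $\Sigma_{11}\ge2\tau'$, taking $\tau'$ large finishes the proof. ∎

### A.7 Proof of Proposition 2

Let $q_i$ be the ratio of the batch-means standard deviation to the ISE standard deviation of coordinate $i$, defined when that ISE is positive. With $Q=\operatorname{diag}(q_1,q_2,q_3)$, we have $\hat\Sigma_{\rm cc}^{-1}=Q\hat\Sigma_{\rm BM}^{-1}Q$. For $v=(1,1,-1)^\top$, the Cauchy–Schwarz inequality gives
$$n\bar Y_n^\top\hat\Sigma_{\rm cc}^{-1}\bar Y_n\ge\frac{n(v^\top Q\bar Y_n)^2}{v^\top\hat\Sigma_{\rm BM}v}=\frac{n\{(q_1-q_3)\bar W_1+(q_2-q_3)\bar W_2-\delta q_3\bar W_3\}^2}{\delta^2V},$$
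where $V$ is the batch-means variance of the third coordinate of $W$.

The sample means are independent of the centered data, which determine $Q$ and $V$. Conditionally on the centered data, the numerator is the square of a centered normal variable with variance at least $(q_1-q_2)^2/2$. The conditional coverage is therefore at most $C\delta\sqrt{zV}/|q_1-q_2|$. The variables $q_1,q_2,V$ do not depend on $\delta$. By dominated convergence, it suffices to show that $q_1\ne q_2$ almost surely when both are defined.

Since $q_1$ and $q_2$ are independent, it is enough to rule out atoms. Write the univariate batch-means estimator as a quadratic form with matrix $A_{\rm BM}\ne0$. A nonzero polynomial vanishes only on a null set, so an atom would force $A_{K_m}=\lambda A_{\rm BM}$ for some $m$ and some $\lambda>0$.

If $2m+3>n$, then $A_{K_m}=0$. Otherwise, with $e_i$ the coordinate vectors of $\mathbb R^n$,
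$$A_{K_m}(e_1-e_2)=-He_{2m+3}/n\ne0,\qquad A_{\rm BM}(e_1-e_2)=0 .$$
In either case the identity is impossible. ∎

## References

Banerjee, A. and Vats, D. (2024). Efficient multivariate initial sequence estimators for MCMC. arXiv:2406.15874.

Berg, S. and Song, H. (2023). Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain. *Annals of Statistics* 51.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *Journal of Multivariate Analysis* 137.

Dai, N. and Jones, G. L. (2017). Multivariate initial sequence estimators in Markov chain Monte Carlo. *Journal of Multivariate Analysis* 159.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statistical Science* 7.

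Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Annals of Statistics* 47. Numbering follows arXiv:1709.00353.

Kosorok, M. R. (2000). Monte Carlo error estimation for multivariate Markov chains. *Statistics & Probability Letters* 46.

Li, B., Madras, N. and Sokal, A. D. (1995). Critical exponents, hyperscaling, and universal amplitude ratios for two- and three-dimensional self-avoiding walks. *Journal of Statistical Physics* 80.

Pengel, A., Yang, J. and Zhou, Z. (2024). Gaussian approximation and output analysis for high-dimensional MCMC. arXiv:2407.05492.

Schaefer, S., Sommer, R. and Virotta, F. (2011). Critical slowing down and error analysis in lattice QCD simulations. *Nuclear Physics B* 845.

Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. *Statistica Sinica* 24.
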